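\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Minimax estimators and Brown's undecided zone]{Minimax estimators and Brown's undecided zone:\\ the radial tests suffice exactly up to dimension four}
\author{Claude}
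\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Brown (1971) gave a sphere test for the admissibility, and a ray test for the
inadmissibility, of a generalized Bayes estimator $\delta_F$ of a normal mean in
$\R^m$ under quadratic loss. Roshka recently constructed priors on which both
tests are silent. We determine, for $m\ge3$ and with no symmetry or smoothness
assumption on the prior, when this can happen to a minimax estimator.
(A)~For $m=3,4$ it cannot: a minimax $\delta_F$ is admissible if and only if one
integral, formed from its average shrinkage over spheres, diverges. The same
test is exact in any dimension if $X+\kappa(\delta_F(X)-X)$ has risk at most
$m+K/(1+\abs\theta^2)$ for some $K$ and some $\kappa>2(m-3)/(m-1)$; this covers all
superharmonic marginals. (B)~The bound on $\kappa$ and the rate
$\abs\theta^{-2}$ are both sharp. For every $m\ge5$ there are two minimax
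generalized Bayes estimators, one admissible and one not, that silence both
tests and whose marginals have comparable spherical means of every order. The
exact factor lost by the integral test is $\log r$ for $m=5$ and $r^{m-5}$ for
$m\ge6$. (C)~For every $m\ge3$, a minimax $\delta_F$ is admissible if and only
if its marginal has infimum zero and a network with Coulomb conductances,
computed from its bias, is recurrent.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $X\sim N_m(\theta,I_m)$ with $m\ge3$, and let
$R(\theta,\delta)=E_\theta\abs{\delta(X)-\theta}^2$. An estimator is minimax when
$R(\theta,\delta)\le m$ for all $\theta$. Since Stein \cite{stein1956} found that
there are such estimators other than $X$, a basic problem has been to tell which
of them are admissible. By a theorem of Brown \cite{brown1971}, the only
candidates are the generalized Bayes estimators
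\[
\delta_F(x)=x+\nabla\log f(x),\qquad f=\varphi*F<\infty,
\]
where $\varphi$ is the standard normal density and $F$ is a nonzero measure.
Among those with bounded drift $\nabla\log f$, the admissible ones are those for
which the diffusion generated by $\Delta+\nabla\log f\cdot\nabla$ is recurrent.

To decide recurrence Brown supplied two tests, one using the means of $f$ over
spheres and one using its values along rays. For spherically symmetric priors
they leave no gap, and the classical constructions of admissible minimax
estimators are of this kind \cite{strawderman1971,fsw1998}; see also
\cite{maruyama2021}. Many minimax estimators are far from symmetric, however:
they shrink towards several points or subspaces \cite{george1986,bhagwat2026}, or
towards matrices of low rank \cite{matsuda2015}. Without symmetry both tests may
be silent, and the condition of Brown and Hwang \cite{brownhwang1982} is only
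sufficient. Roshka \cite{roshka2026} calls the set of priors on which both
tests are silent \emph{Brown's undecided zone}. He proves that the sphere test
is complete for marginals that are doubling and satisfy a Poincar\'e inequality,
and that already in $\R^3$ the zone contains admissible and inadmissible
estimators. His hypotheses and examples concern the geometry of $f$. We ask
instead what the risk says about the zone, and in particular whether a minimax
estimator can lie in it.

Write $\av{\cdot}_r$ for the mean over the sphere $S_r=\{\abs x=r\}$. The
\emph{mean shrinkage} of $\delta_F$ and the geometric mean of $f$ are
\[
s(r)=\bigl\langle x\cdot(x-\delta_F(x))\bigr\rangle_r,\qquad
g(r)=\exp\av{\log f}_r .
\]
Averaging $\delta_F$ over the orthogonal group gives
$(1-s(\abs x)/\abs x^2)x$, so $s$ plays the part of the James--Stein constant.
Since $s=-rg'/g$, the integral
\begin{equation}\label{eq:I}
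I(F)=\int_1^\infty\frac{\dd r}{r^{m-1}g(r)}
=\frac1{g(1)}\int_1^\infty r^{1-m}\exp\Bigl(\int_1^r\frac{s(t)}t\dd t\Bigr)\dd r
\end{equation}
converges or diverges according to $s$ alone. For $0<\kappa\le2$ put
$\delta_F^\kappa(x)=x+\kappa\nabla\log f(x)$ and consider the condition
\begin{equation}\label{eq:M}
R(\theta,\delta_F^\kappa)\le m+\frac K{1+\abs\theta^2}
\quad\text{for some $K\ge0$ and all $\theta$.}\tag{M$_\kappa$}
\end{equation}
Every minimax $\delta_F$ satisfies (M$_1$), and every $\delta_F$ with a
superharmonic marginal satisfies (M$_2$). By convexity of the loss the condition
weakens as $\kappa$ decreases, so values above $2$ would add nothing. Our results
are as follows.

\begin{itemize}[leftmargin=2em,itemsep=3pt]
\item[(A)] \emph{One integral decides} (Theorem~\ref{thm:A}). Suppose that
\eqref{eq:M} holds for some
\[
\kappa>\kappa_m:=\frac{2(m-3)}{m-1}.
\]
Then $\delta_F$ is admissible if and only if $I(F)=\infty$, and one of Brown's
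tests fires. As $\kappa_3=0$ and $\kappa_4=\frac23$, \emph{a minimax estimator in
dimension three or four is admissible if and only if it is generalized Bayes and
\eqref{eq:I} diverges}. Divergence of Brown's integral along a single ray is
then enough for admissibility.
\item[(B)] \emph{From dimension five on it does not} (Theorem~\ref{thm:B}). For
$0<\kappa\le\kappa_m$ we construct two priors in the undecided zone, with
$\delta_F^\kappa$ minimax, whose marginals have comparable spherical means of every
order and whose Bayes estimators receive opposite verdicts. The value $\kappa=1$
is allowed exactly when $m\ge5$. The two priors attain the two sides of a general
test (Theorem~\ref{thm:gap} and Table~\ref{tab:main}). The rate in \eqref{eq:M}
cannot be relaxed either (Proposition~\ref{prop:rate}).
\item[(C)] \emph{A network decides in every dimension} (Theorem~\ref{thm:C}).
The bias of a minimax $\delta_F$ determines charges $c_y\ge0$, $y\in\Z^m$, up to a
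common factor. The estimator is admissible if and only if $\inf f=0$ and the
network with conductances $c_yc_z\abs{y-z}^{2-m}$ is recurrent.
\end{itemize}

For $m\le2$ the only minimax estimator is $X$, on which the sphere test fires.
So the undecided zone contains a minimax estimator if and only if $m\ge5$.

\begin{table}[ht]
\caption{Radial criteria for a minimax $\delta_F$. Each entry is a condition on
$\int_1^\infty\dd r/(\,\cdot\,)$. For $m\ge5$ neither column can be improved for
regularly varying $g$ of index in $(4-2m,0)$.}
\label{tab:main}
\begin{tabular}{@{}lll@{}}
\toprule
dimension & inadmissible if convergent & admissible if divergent\\
\midrule
$m=3,4$ & $r^{m-1}g(r)$ & $r^{m-1}g(r)$\\
$m=5$ & $r^4g(r)$ & $r^4\log(1+r)\,g(r)$\\
$m\ge6$ & $r^{m-1}g(r)$ & $r^{2m-6}g(r)$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients are classical. Turning a risk bound into a differential
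inequality for the bias is the method of Hodges and Lehmann \cite{hodges1951}
and Stein \cite{stein1956}. Here it makes $f^{\kappa/2}$ behave like a Newtonian
potential on each dyadic annulus. The threshold $\kappa_m$ corresponds to the
exponent $(m-1)/(m-3)$, which Gardiner \cite{gardiner1988} identified as critical
for lower limits of spherical means of Green potentials in a ball. We need a
quantitative estimate below, at and above that exponent, and prove it in
Lemma~\ref{lem:slice}. The proof of (C) is a form of the Birman--Schwinger
principle.

\paragraph{\textit{Organization.}} Section~\ref{sec:prelim} collects the cited
results and two lemmas that pass between risks and potentials.
Sections~\ref{sec:A}, \ref{sec:B} and~\ref{sec:C} prove (A), (B) and (C).
Section~\ref{sec:discussion} comments on the threshold and on what is left open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
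We write $B(x,t)$ for the open ball, $B_t=B(0,t)$, and $Z$ for a standard normal
vector. Constants in $\lesssim$ and $\asymp$ may depend on $m$, $\kappa$ and the
prior, but not on the point, the radius or the test function. Let $G$ be the
fundamental solution of $-\Delta$, a positive multiple of $\abs x^{2-m}$, and let
\[
k_L(x)=(L^2+\abs x^2)^{-(m-2)/2},\qquad k=k_1 .
\]
A direct computation gives $-\Delta k_L=m(m-2)L^2(L^2+\abs x^2)^{-2}k_L$. Given
$\kappa\in(0,2]$, put
\begin{equation}\label{eq:Lambda}
q=\frac2\kappa\ge1,\qquad \sigma=m-1-q(m-3),\qquad
\Lambda(r)=\begin{cases}1,&\sigma>0,\\ \log(1+r),&\sigma=0,\\
r^{-\sigma},&\sigma<0.\end{cases}
\end{equation}
Thus $\sigma>0$ if and only if $\kappa>\kappa_m$, and $\sigma=5-m$ when $\kappa=1$.

A continuous weight $w>0$ has the energy $\cE(j)=\int\abs{\nabla j}^2w\dd x$. It
is \emph{parabolic} if $\inf\{\cE(j):j\in C_c^\infty,\ j\ge1\text{ on }B\}=0$ for
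one, equivalently every, ball $B$. Comparable weights are parabolic together.

\subsection{Cited results}

\begin{theorem}[Brown \cite{brown1971}]\label{thm:brown}
Every admissible estimator equals some $\delta_F$ almost everywhere. If
$\nabla\log f$ is bounded, then:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item \textup{(Thms.~4.3.1, 5.1.1)} $\delta_F$ is admissible if and only if $f$ is
parabolic;
\item \textup{(Thm.~6.4.3, sphere test)} $\delta_F$ is admissible if
$\int_1^\infty\dd r/(r^{m-1}\av f_r)=\infty$;
\item \textup{(Thm.~6.4.4, ray test)} $\delta_F$ is inadmissible if the ray
integrals $\int_1^\infty\dd r/(r^{m-1}f(r\omega))$ are bounded on a set of unit
vectors $\omega$ of positive surface measure.
\end{enumerate}
\end{theorem}

A test \emph{fires} when its hypothesis holds and is \emph{silent} otherwise. We
use the comparison lemma \cite[Lemma~2.3]{roshka2026}: if $F=w\dd\theta$ with
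$\log w$ Lipschitz, then $f\asymp w$ and $\nabla\log f$ is bounded. We also use
Stein's identity \cite{stein1981}: if the first and second derivatives of
$\log f$ are bounded, then
\begin{equation}\label{eq:stein}
R(\theta,\delta_F^\kappa)-m
=E_\theta\Bigl[2\kappa\frac{\Delta f}f-\kappa(2-\kappa)\abs{\nabla\log f}^2\Bigr]
=4E_\theta\frac{\Delta(f^{1/q})}{f^{1/q}} .
\end{equation}
If $f$ is superharmonic, then $E[\abs{\theta-x}^2\mid x]=m+\Delta f/f\le m$. This
bounds those derivatives, and \eqref{eq:stein} gives (M$_2$) with $K=0$, as stated
in the introduction.

\subsection{From risks to potentials and back}
The first assertion of the next lemma is Brown's \cite[\S3]{brown1971}; we include
the short proof.

\begin{lemma}[the potential of the bias]\label{lem:W}
Assume \eqref{eq:M}. Then $\nabla\log f$ is bounded. The function
\[
W(\theta)=\exp\bigl(q^{-1}E_\theta\log f(X)\bigr)
\]
is smooth, $\log W$ is Lipschitz, $W^q\asymp f$, and
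$4\Delta W\le KW/(1+\abs\theta^2)$.
\end{lemma}

\begin{proof}
Let $\gamma=\nabla\log f$. By \eqref{eq:M}, $E_\theta\abs\gamma^2$ is bounded, so
$R(\theta,\delta_F)\le M$ for some $M$. The map $\delta_F$ is the gradient of the
convex function $\log f+\abs x^2/2$, and is therefore monotone. Hence
\[
\gamma(\theta)\cdot z=(\delta_F(\theta)-\theta)\cdot z
\le(\delta_F(\theta+z)-\theta)\cdot z\le\abs{\delta_F(\theta+z)-\theta}\,\abs z .
\]
Take positive parts, put $z=Z$ and take expectations. This gives
$\abs{\gamma(\theta)}/\sqrt{2\pi}\le\sqrt{mM}$. So $\log f$ is Lipschitz, and
$q\log W=\varphi*\log f$ is smooth, Lipschitz and within a constant of $\log f$.
Finally,
\[
2\nabla\log W(\theta)=\kappa E\gamma(\theta+Z),\qquad
2\Delta\log W(\theta)=\kappa E[Z\cdot\gamma(\theta+Z)],
\]
so Jensen's inequality gives
\[
R(\theta,\delta_F^\kappa)=E\abs{Z+\kappa\gamma(\theta+Z)}^2
\ge m+4\Delta\log W+4\abs{\nabla\log W}^2=m+4\frac{\Delta W}W.\qedhere
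\]
\end{proof}

Examples need more than the comparison lemma, because minimaxity is not
preserved when the marginal is changed by a bounded factor.

\begin{lemma}[powers of potentials as priors]\label{lem:prior}
For $0<\kappa\le2$ there is $L=L(m,\kappa)\ge1$ with the following property. If
$\mu\ne0$ is a measure with $\int k\dd\mu<\infty$ and $F=(k_L*\mu)^q\dd\theta$, then
$f\asymp(k*\mu)^q$ and $\delta_F^\kappa$ is minimax.
\end{lemma}

\begin{proof}
Put $U=k_L*\mu$, $\ell=\log U$ and $V=-\Delta U/U$. Fix $x$, let
$\rho=(L^2+\abs{x-y}^2)^{1/2}$, and let $E'$ denote the mean over $y$ under the
probability measure $k_L(x-y)\mu(\mathrm dy)/U(x)$. The derivatives of $k_L(x-y)$ of
order $i=1,2$ are at most $C\rho^{-i}k_L(x-y)$, with $C$ depending only on $m$. Hence
$\nabla\ell$ is bounded and, in the Hilbert--Schmidt norm,
\[
\norm{\nabla^2\ell}\le C_1E'\rho^{-2}\le C_1L^{-2},\qquad
V=m(m-2)L^2E'\rho^{-4},
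\]
where $C_1=C_1(m)\ge1$. By Jensen's inequality
$\norm{\nabla^2\ell}^2\le C_1^2L^{-2}V$. Choose $L^2=2qC_1^2$.

The comparison lemma gives $f\asymp U^q\asymp(k*\mu)^q$. The first two derivatives
of $U^q$ are $O(U^q)$, so they pass under the convolution with $\varphi$, and
\eqref{eq:stein} applies. In terms of posterior means,
\[
\frac{\nabla f}f=qE[\nabla\ell\mid x],\qquad
\frac{\Delta f}f=qE\bigl[-V+(q-1)\abs{\nabla\ell}^2\mid x\bigr],
\]
and therefore
\[
\frac{\Delta(f^{1/q})}{f^{1/q}}=-E[V\mid x]+(q-1)\sum_{i=1}^m\Var(\partial_i\ell\mid x).
\]
The negative logarithm of the posterior density has Hessian
$I_m-q\nabla^2\ell\ge\frac12I_m$. For such a density the Brascamp--Lieb inequality
\cite[Thm.~4.1]{brascamplieb1976} states that $\Var(u)\le2E\abs{\nabla u}^2$. The sum
of the variances is thus at most
$2E[\norm{\nabla^2\ell}^2\mid x]\le q^{-1}E[V\mid x]$. So $f^{1/q}$ is superharmonic,
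and \eqref{eq:stein} shows that $\delta_F^\kappa$ is minimax.
\end{proof}

\section{One integral decides}\label{sec:A}

\begin{theorem}[the radial tests are complete above $\kappa_m$]\label{thm:A}
Let $m\ge3$, and assume \eqref{eq:M} for some $\kappa\in(\kappa_m,2]$. This holds if
$m\in\{3,4\}$ and $\delta_F$ is minimax, and for any $m\ge3$ if $f$ is
superharmonic. Then the following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item $\delta_F$ is admissible;
\item $I(F)=\infty$;
\item the sphere test fires;
\item the ray integral diverges in almost every direction;
\item the ray integral diverges in at least one direction.
\end{enumerate}
When they fail, the ray test fires.
\end{theorem}

This is the case $\Lambda\equiv1$ of a test that holds for all $\kappa$.

\begin{theorem}[two-sided test]\label{thm:gap}
Let $m\ge3$ and $0<\kappa\le2$, assume \eqref{eq:M}, and let $\Lambda$ be as in
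\eqref{eq:Lambda}.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item If $I(F)<\infty$, the ray integrals are bounded over all directions, and
$\delta_F$ is inadmissible.
\item If $I(F)=\infty$, almost every ray integral diverges.
\item If $\int_1^\infty\dd r/(r^{m-1}\Lambda(r)g(r))=\infty$, the sphere test fires,
and $\delta_F$ is admissible.
\end{enumerate}
\end{theorem}

The proof has two steps. We bound $W$ on an annulus by a potential of controlled
mass, and then select the spheres near which little of that mass lies. Condition
\eqref{eq:M} is assumed in both lemmas.

\begin{lemma}[one annulus]\label{lem:annulus}
For each $R\ge4$ there are a number $u_R>0$ and a measure $\nu_R$ on
$\{\abs y\le4R\}$, of total mass $\lesssim R^{m-2}u_R$, such that
\begin{equation}\label{eq:local}
u_R\le W(x)\lesssim u_R+k*\nu_R(x)\qquad(R\le\abs x\le2R).
\end{equation}
Moreover, for every $r\in[R,2R]$,
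\begin{equation}\label{eq:means}
\min_{S_r}f\asymp g(r)\asymp\av{f^{1/q}}_r^{\,q}\asymp u_R^q .
\end{equation}
\end{lemma}

\begin{proof}
Let $A_R=\{R/4\le\abs x\le4R\}$ and $u_R=\min_{A_R}W$. By Lemma~\ref{lem:W}, the
function $v(x)=W(Rx)$ satisfies $\Delta v\le16Kv$ for $\abs x>1/8$. Cover the
connected set $A_1$ by a fixed finite family of balls of radius $1/40$ centred in
$A_1$. On each of them, the weak Harnack inequality for nonnegative supersolutions
\cite[Thm.~8.18, $p=1$]{gilbargtrudinger} gives $\int_Bv\le C(m,K)\inf_Bv$. It
follows that the infima over intersecting balls of the family are comparable, and
so
\begin{equation}\label{eq:harnack}
\int_{A_R}W\dd x\lesssim R^mu_R .
\end{equation}

Take a smooth $\zeta$ with values in $[0,1]$, supported in $A_R$, equal to $1$ on
$\{R/2\le\abs y\le3R\}$, and with $\abs{\nabla^i\zeta}\lesssim R^{-i}$ for $i=1,2$.
Define
\[
\nu_R=\zeta\,(16KR^{-2}W-\Delta W)\dd y\ \ge0 .
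\]
Its mass is $\int W(16KR^{-2}\zeta-\Delta\zeta)\dd y\lesssim R^{m-2}u_R$, by
\eqref{eq:harnack}. For $3R/4\le\abs x\le5R/2$ put $G_x=G(x-\cdot)$. Green's
identity gives
\[
W(x)=\int\zeta G_x\,(-\Delta W)\dd y+
\int W\,(2\nabla\zeta\cdot\nabla G_x+G_x\Delta\zeta)\dd y .
\]
The first term is at most $G*\nu_R(x)$. The derivatives of $\zeta$ vanish within
distance $R/4$ of $x$, so the second is $\lesssim R^{-m}\int_{A_R}W\lesssim u_R$.
Now let $R\le\abs x\le2R$ and average this bound over $B(x,1)$. The average of $W$
is comparable to $W(x)$ because $\log W$ is Lipschitz, and the average of
$G(\cdot-y)$ is comparable to $k(x-y)$. This proves \eqref{eq:local}.

By Newton's theorem, $\av{k(\cdot-y)}_r\le\av{\abs{\cdot-y}^{2-m}}_r\le r^{2-m}$ for
every $y$. So \eqref{eq:local} and Jensen's inequality give
\[
u_R\le\min_{S_r}W\le\exp\av{\log W}_r\le\av W_r\lesssim u_R,
\]
and \eqref{eq:means} follows from $f\asymp W^q$.
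\end{proof}

The sphere test involves $\av f_r$, which can be much larger than the quantities
in \eqref{eq:means} (Remark~\ref{rem:volume}). But the test integrates its
reciprocal, so a bound on half of the spheres is enough.

\begin{lemma}[half of the spheres]\label{lem:slice}
For each $R\ge4$, the inequality $\av f_r\lesssim\Lambda(R)u_R^q$ holds on a set of
$r\in[R,2R]$ of Lebesgue measure at least $R/2$.
\end{lemma}

\begin{proof}
Let $\tilde\nu$ be the image of $\nu_R$ under $y\mapsto\abs y$. Apply the weak
$(1,1)$ inequality for the Hardy--Littlewood maximal function to $\tilde\nu$. For
all $r$ outside a set of measure at most $R/2$ it gives
\begin{equation}\label{eq:good}
\tilde\nu([r-t,r+t])\lesssim\frac{\tilde\nu(\R)}R\,t\lesssim R^{m-3}u_R\,t
\qquad\text{for all }t>0 .
\end{equation}
Fix such an $r\in[R,2R]$. Let $t$ and $t'$ run over the powers of two in $[1,12R]$,
and put $p_t(x)=t^{2-m}\nu_R(B(x,t))$ for $x\in S_r$. Since $\abs{x-y}\le6R$ on the
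support of $\nu_R$, we have $k*\nu_R\lesssim\sum_tp_t$ on $S_r$.

A point $y$ contributes to $p_t$ only if $\abs y\in[r-t,r+t]$, and then only on a
fraction $\lesssim(t/R)^{m-1}$ of the sphere. So \eqref{eq:good} gives
\begin{equation}\label{eq:pt}
\sup_{S_r}p_t\lesssim u_R(R/t)^{m-3},\qquad \av{p_t}_r\lesssim u_R(t/R)^2 .
\end{equation}
For $a\ge b\ge0$ one has $a^q-b^q\le q(a-b)a^{q-1}$. Applied to the successive
tails of the sum, this yields
\[
\Bigl(\sum_tp_t\Bigr)^q\le q\sum_tp_t\Bigl(\sum_{t'\ge t}p_{t'}\Bigr)^{q-1}.
\]
Use the first bound in \eqref{eq:pt} for the inner sum and the second for the
factor $p_t$. If $m\ge4$, the inner sum is $\lesssim u_R(R/t)^{m-3}$. As
$2-(q-1)(m-3)=\sigma$, we get
\[
\bigl\langle(k*\nu_R)^q\bigr\rangle_r\lesssim u_R^q\sum_t(t/R)^\sigma
\lesssim\Lambda(R)u_R^q .
\]
If $m=3$, the inner sum is $\lesssim u_R\log(24R/t)$, and
$\sum_t(t/R)^2\log^{q-1}(24R/t)\lesssim1=\Lambda(R)$. In both cases
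\eqref{eq:local} and $f\asymp W^q$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The drift is bounded by Lemma~\ref{lem:W}, so Theorem~\ref{thm:brown} applies. The
range $1\le r\le4$ does not affect any of the assertions.

(a) By \eqref{eq:means}, $f(r\omega)\gtrsim g(r)$ uniformly in $\omega$. So all ray
integrals are $\lesssim I(F)$.

(b) Suppose that the ray integral is finite on a set of positive measure. Then it
is bounded on a set $\Omega$ of positive measure. By Jensen's inequality for
$t\mapsto t^{-q}$ and by \eqref{eq:means},
\[
\frac1{\abs\Omega}\int_\Omega\frac{\dd\omega}{f(r\omega)}
\ge\Bigl(\frac1{\abs\Omega}\int_\Omega f(r\omega)^{1/q}\dd\omega\Bigr)^{-q}
\ge\frac{c_\Omega}{g(r)}
\]
with $c_\Omega>0$. Integrating against $r^{1-m}\dd r$ gives $I(F)<\infty$.

(c) By Lemma~\ref{lem:slice} and \eqref{eq:means},
\[
\int_R^{2R}\frac{\dd r}{r^{m-1}\av f_r}\gtrsim\frac{R^{2-m}}{\Lambda(R)u_R^q}
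\gtrsim\int_R^{2R}\frac{\dd r}{r^{m-1}\Lambda(r)g(r)} .
\]
Sum over $R=4,8,16,\dots$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Here $\Lambda\equiv1$. Part (c) of Theorem~\ref{thm:gap} gives
(ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(i) is the sphere test. Part (b) gives
(ii)$\Rightarrow$(iv), which implies (v). If (ii) fails, part (a) shows that the ray
test fires and that (i) and (v) fail.
\end{proof}

\begin{remark}\label{rem:volume}
Minimax marginals need not satisfy the geometric hypotheses of \cite{roshka2026}.
In $\R^4$, apply Lemma~\ref{lem:prior} with $\kappa=1$ to the measure with mass
$2^n\sqrt n$ at $2^ne_1$, $n\ge1$. For large $r$ one has
$f(-re_1)\asymp r^{-2}\log r$, so $\delta_F$ is admissible by
Theorem~\ref{thm:A}(v). The $n$th atom alone gives
$\int_{B_{2^{n+1}}}f\gtrsim4^nn^2$. Thus the volume integral
$\int_1^\infty r\,(\int_{B_r}f)^{-1}\dd r$ converges, and by
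\cite[Thm.~3.1]{roshka2026} the marginal is not doubling--Poincar\'e. The same atom
gives $\av f_r\av{1/f}_r\ge\av f_r/g(r)\gtrsim2^n$ at $r=2^n$. So the spherical $A_2$
ratio of \cite[Lemma~3.2]{roshka2026} is unbounded as well.
\end{remark}

\section{Two priors that the radial tests cannot tell apart}\label{sec:B}

\subsection{The construction}
The bounds \eqref{eq:pt} are attained by mass spread along a ray. We compare such
a wire with a copy in which alternate dyadic pieces have been moved to the
opposite ray.

Let $m\ge4$ and $0<\kappa\le\kappa_m$, so that $q>1$ and $\sigma\le0$. Let $h$ be a
continuous positive function on $[1,\infty)$, regularly varying of index $-b$,
where $0<b<q(m-2)$. Put
\[
\lambda(t)=t^{m-3}h(t)^{1/q}.
\]
The index of $\lambda$ lies in $(-1,m-3)$. By the uniform convergence theorem and
Karamata's theorem \cite[\S1.5]{bgt1987}, for $r\ge1$ we have
$\lambda(t)\asymp\lambda(r)$ on $[r,3r]$ and
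\begin{equation}\label{eq:karamata}
r^{2-m}\int_1^r\lambda(t)\dd t+\int_r^\infty t^{2-m}\lambda(t)\dd t
\lesssim r^{3-m}\lambda(r)=h(r)^{1/q}.
\end{equation}
Let $\mu_+$ and $\mu_-$ be the images of $\lambda(t)\dd t$, $t\ge1$, under
\[
t\mapsto te_1\qquad\text{and}\qquad t\mapsto(-1)^{\lfloor\log_2t\rfloor}te_1 .
\]
Define $F_\pm=(k_L*\mu_\pm)^q\dd\theta$, with $L$ from Lemma~\ref{lem:prior}, and let
$f_\pm$ and $g_\pm$ be the marginals and their geometric means. The
\emph{spherical mean of order $p$} of $f$ is $\av{f^p}_r^{1/p}$. For
$p=-\infty,0,\infty$ it is read as the minimum, the geometric mean and the maximum.

\begin{theorem}[the wire and the broken wire]\label{thm:B}
For $m$, $\kappa$ and $h$ as above, $\delta^\kappa_{F_+}$ and $\delta^\kappa_{F_-}$ are
minimax, and:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em,itemsep=2pt]
\item $g_+\asymp g_-\asymp h$ on $[1,\infty)$. For each $p\in[-\infty,\infty]$ the
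spherical means of order $p$ of $f_+$ and $f_-$ are comparable, and for each unit
vector $\omega\ne\pm e_1$ one has $f_+(r\omega)\asymp f_-(r\omega)\asymp h(r)$. The
constants may depend on $p$ and $\omega$.
\item $\delta_{F_+}$ is admissible if and only if
$\int_1^\infty\dd r/(r^{m-1}\Lambda(r)h(r))=\infty$.
\item $\delta_{F_-}$ is admissible if and only if
$\int_1^\infty\dd r/(r^{m-1}h(r))=\infty$.
\end{enumerate}
In particular, for $h(r)=r^{2-m}\log(1+r)$ both priors lie in the undecided zone,
$\delta_{F_+}$ is inadmissible and $\delta_{F_-}$ is admissible. For $m\ge5$ one may
take $\kappa=1$, and then both of these estimators are minimax.
\end{theorem}

Part (c) uses off-centre spheres that pass through the gaps of the broken wire.
They play the role of the walls in \cite[Prop.~5.2]{roshka2026}. Let
\[
T=\{4\le\abs{x+\tfrac32e_1}\le5\}\subset\{\tfrac52\le\abs x\le\tfrac{13}2\}.
\]
Fix $\xi\in C_c^\infty$ that equals $1$ on the ball enclosed by $T$ and has its
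gradient supported in the interior of $T$.

\begin{lemma}[walls in series]\label{lem:walls}
Let $r_1\ge1$ and $r_{i+1}\ge4r_i$. If a continuous positive weight satisfies
$w\lesssim r_i^{2-m}/a_i$ on $r_i\supp\nabla\xi$, where $a_i>0$ and
$\sum a_i=\infty$, then $w$ is parabolic.
\end{lemma}

\begin{proof}
The functions $\xi(x/r_i)$ equal $1$ on $B_1$ and have energies $\lesssim1/a_i$.
Their gradients have disjoint supports. So the average of the first $n$ of them
with weights $a_i$ has energy $\lesssim1/\sum_{i\le n}a_i$, which tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Put $P_\pm=k*\mu_\pm$. By \eqref{eq:karamata}, Lemma~\ref{lem:prior} applies. It
gives minimaxity and $f_\pm\asymp P_\pm^q$.

(a) Let $\abs x=r\ge1$. The part of $\mu_\pm$ with $t\in[r,2r]$ gives
$P_\pm(x)\gtrsim h(r)^{1/q}$. If $\dist(x,\supp\mu_\pm)\ge\varepsilon r$, then
$\abs{x-y}\ge c_\varepsilon(r+\abs y)$ on the support, and \eqref{eq:karamata} gives the
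reverse bound. Thus $f_\pm(x)\gtrsim h(\abs x)$ for all $\abs x\ge1$, and
\begin{equation}\label{eq:away}
f_\pm(x)\le C_\varepsilon h(\abs x)\qquad\text{if }
\dist(x,\supp\mu_\pm)\ge\varepsilon\abs x .
\end{equation}
This proves the statement on rays and shows that $\min_{S_r}f_\pm\asymp h(r)$. By
\eqref{eq:means} also $g_\pm\asymp h$, which settles all orders $p\le0$. For $p>0$,
use the identity $P_+(x)+P_+(-x)=P_-(x)+P_-(-x)$. It shows that
$\max(f_+(x),f_+(-x))\asymp\max(f_-(x),f_-(-x))$, and the spherical mean of order $p$
of either maximum is comparable to that of the marginal itself.

(b) If the integral diverges, $\delta_{F_+}$ is admissible by
Theorem~\ref{thm:gap}(c). Suppose that it converges. By \eqref{eq:Lambda} this means
\begin{equation}\label{eq:conv}
\int_2^\infty\frac{\dd t}{\lambda(t)^q}<\infty\quad\text{if }\sigma<0,\qquad
\int_2^\infty\frac{\dd t}{\lambda(t)^q\log t}<\infty\quad\text{if }\sigma=0 .
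\end{equation}
Write $x=(t,z)\in\R\times\R^{m-1}$, with $t\ge2$ and $\abs z\le t$. The part of the
wire between $t$ and $t+1+\abs z$ gives
\begin{equation}\label{eq:near}
f_+(t,z)\gtrsim\lambda(t)^q(1+\abs z)^{-q(m-3)} .
\end{equation}
Let $j\in C_c^\infty$ with $j\ge1$ on $B_3$. We bound its energy for the weight
$f_+$ from below.

If $\sigma<0$, use the half-lines $t\mapsto(t,z)$, $t\ge2$, with $\abs z\le1$. Along
each of them $j$ falls from at least $1$ to $0$. By \eqref{eq:near} and the
Cauchy--Schwarz inequality,
\[
\cE(j)\gtrsim\int_{\abs z\le1}\int_2^\infty\abs{\partial_tj}^2\lambda(t)^q\dd t\dd z
\gtrsim\Bigl(\int_2^\infty\frac{\dd t}{\lambda(t)^q}\Bigr)^{-1}.
\]

If $\sigma=0$, use the curves $t\mapsto(t,t^\alpha\omega)$, $t\ge2$, where
$0<\alpha<1$ and $\omega$ is a unit vector of $\R^{m-1}$. They are disjoint, start in
$B_3$ and have speed at most $\sqrt2$. The substitution $z=t^\alpha\omega$ has
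$\dd z=t^{\alpha(m-1)}\log t\dd\alpha\dd\omega$, and $q(m-3)=m-1$. So \eqref{eq:near}
gives
\[
\cE(j)\gtrsim\iint\int_2^\infty\Bigl\lvert\frac{\mathrm d}{\mathrm dt}
j(t,t^\alpha\omega)\Bigr\rvert^2\lambda(t)^q\log t\dd t\dd\alpha\dd\omega
\gtrsim\Bigl(\int_2^\infty\frac{\dd t}{\lambda(t)^q\log t}\Bigr)^{-1}.
\]
In both cases \eqref{eq:conv} shows that $f_+$ is not parabolic. Hence
$\delta_{F_+}$ is inadmissible.

(c) If the integral converges, $\delta_{F_-}$ is inadmissible by
Theorem~\ref{thm:gap}(a). Suppose that it diverges. The support of $\mu_-$ lies on
the $x_1$-axis and misses the intervals $4^i(2,4)$ and $4^i(-8,-4)$ for every
$i\ge1$. A real number $y$ outside $(2,4)\cup(-8,-4)$ satisfies
$\abs{y+\frac32}\le\frac72$ or $\abs{y+\frac32}\ge\frac{11}2$. So the support is at
distance at least $4^i/2$ from $4^iT$, and \eqref{eq:away} gives
$f_-\lesssim h(4^i)$ on $4^iT$. Apply Lemma~\ref{lem:walls} with $r_i=4^i$ and
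$a_i=r_i^{2-m}/h(r_i)$. The series $\sum a_i$ diverges with the integral, so $f_-$ is
parabolic and $\delta_{F_-}$ is admissible.

Finally let $h(r)=r^{2-m}\log(1+r)$, which is allowed since $q>1$. The integral in
(b) converges and the one in (c) diverges. The ray test is silent on both priors
by Theorem~\ref{thm:gap}(b). The sphere test is silent on $F_+$ because
$\delta_{F_+}$ is inadmissible, and hence on $F_-$ by (a) with $p=1$.
\end{proof}

For spherically symmetric estimators the critical amount of shrinkage is the
James--Stein constant $m-2$. Without symmetry it widens to an interval.

\begin{corollary}[how much shrinkage is enough]\label{cor:b}
Let $m\ge3$, let $\delta_F$ be minimax, and suppose that
$(\log r)^{-1}\int_1^rs(t)\dd t/t\to b$. If $b<m-2$, then $\delta_F$ is inadmissible.
If $b>\max(m-2,\,2m-7)$, it is admissible. For $m\ge6$ and every
$b\in(m-2,\,2m-7)$, both verdicts occur.
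\end{corollary}

\begin{proof}
The hypothesis says that $g(r)=r^{-b+o(1)}$. Apply Theorem~\ref{thm:gap} with
$\kappa=1$, and Theorem~\ref{thm:B} with $\kappa=1$ and $h(r)=r^{-b}$.
\end{proof}

\subsection{The rate cannot be relaxed}

\begin{proposition}[any larger excess risk reaches the zone]\label{prop:rate}
Let $m\ge3$, and let $\tau\colon[0,\infty)\to[1,\infty)$ tend to infinity. There is
a prior $F$ in the undecided zone such that
$R(\theta,\delta_F^\kappa)\le m+C\tau(\abs\theta)/(1+\abs\theta^2)$ for a constant
$C$, all $\theta$ and all $\kappa\in(0,2]$.
\end{proposition}

\begin{proof}
Choose $r_1\ge1$ and $r_{i+1}\ge4r_i$ with $\tau\ge(i+1)^2$ on $[r_i,\infty)$. Then
$N(r)=1+\#\{i:r_i\le r\}$ satisfies $N^2\le\tau$. Let $\psi\in C_c^\infty$ be
supported in $T$ and equal to $1$ on $\supp\nabla\xi$. With
$\varrho(x)=(1+\abs x^2)^{1/2}$, put
\[
a(r)=\sum_{i\ge1}\frac{e^{-i}}{\cosh\log(r/r_i)},\qquad
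w(x)=\frac{\varrho(x)^{2-m}}{a(\varrho(x))}
\exp\Bigl(-\sum_{i\ge1}i\,\psi(x/r_i)\Bigr),
\]
and let $F=w\dd\theta$.

The first two derivatives of $a$ with respect to $\log r$ are at most $a$ in
absolute value. Hence $\abs{\nabla^n\log w}\lesssim N(\abs x)\varrho^{-n}$ for
$n=1,2$. So these derivatives are bounded, $f\asymp w$, and
$\abs{\Delta w}\lesssim\beta w$ with $\beta(x)=N(\abs x)^2\varrho(x)^{-2}$. Since
$N(r+t)\le N(r)+1+t$, we have $\beta(x+z)\lesssim(1+\abs z)^4\beta(x)$. Therefore
$\abs{\Delta f}\lesssim\varphi*(\beta w)\lesssim\beta f$, and \eqref{eq:stein} gives
\[
R(\theta,\delta_F^\kappa)-m\le4E_\theta\abs{\Delta f/f}\lesssim
E\beta(\theta+Z)\lesssim\beta(\theta).
\]
This is the risk bound.

On $r_i\supp\nabla\xi$ we have $a(\varrho)\gtrsim e^{-i}$, so $w\lesssim r_i^{2-m}$.
By Lemma~\ref{lem:walls}, $\delta_F$ is admissible, and so the ray test is silent.
If $S_r$ meets $T$, the values of $\abs{x+\frac32e_1}$ at its poles $\pm re_1$ differ
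by $3$, so one pole is at distance at least $1$ from $T$. Each centred sphere meets
at most one of the sets $r_iT$, and thus has a fixed fraction of its area outside
all of them. So $\av f_r\gtrsim r^{2-m}/a(r)$ for $r\ge1$. The sphere integral is
then $\lesssim\int_1^\infty a(r)\dd r/r<\infty$, and the sphere test is silent.
\end{proof}

\section{A Coulomb network decides in every dimension}\label{sec:C}

Let $c=(c_y)_{y\in\Z^m}$ be nonnegative numbers, not all zero, with
$\sum_yc_yk(y)<\infty$. The \emph{Coulomb network} of $c$ has the vertices $y$ with
$c_y>0$, and the conductance $c_yc_z\abs{y-z}^{2-m}$ between distinct vertices. The
total conductance at each vertex is finite, and the energy of the network is
comparable to
\[
D(\chi)=\sum_{y,z}c_yc_z\,k(y-z)\,(\chi(y)-\chi(z))^2 .
\]
The network is \emph{recurrent} if, for some vertex $o$, the infimum of $D(\chi)$
over finitely supported $\chi$ with $\chi(o)=1$ is zero. This is the usual
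variational form of recurrence for the associated random walk
\cite[Ch.~2]{lyonsperes2016}; finite networks are recurrent.

For a minimax $\delta_F$, take $W$ from Lemma~\ref{lem:W} with $\kappa=1$ and $K=0$.
The bias of $\delta_F$ is $2\nabla\log W$, so it determines $W$ up to a constant
factor. The \emph{charges} of $\delta_F$ are
\[
c_y=\int_{y+[0,1)^m}(-\Delta W)\dd\theta\ \ge0,\qquad y\in\Z^m .
\]

\begin{theorem}[the network criterion]\label{thm:C}
Let $m\ge3$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item A minimax $\delta_F$ is admissible if and only if $\inf f=0$ and the Coulomb
network of its charges is recurrent.
\item Let $c\ge0$ be any nonzero family with $\sum_yc_yk(y)<\infty$, and let
$L=L(m,1)$. The Bayes estimator of the prior
$\bigl(\sum_yc_yk_L(\theta-y)\bigr)^2\dd\theta$ is minimax, and it is admissible if
and only if the Coulomb network of $c$ is recurrent.
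\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: reduction.} Put $U(x)=\sum_yc_yk(x-y)$. In (a), if $\inf f>0$, the ray
test fires. Suppose that $\inf f=0$. By the Riesz decomposition
\cite[\S4.4]{armitagegardiner2001}, the positive superharmonic function $W$ is
$G*(-\Delta W)$ plus a nonnegative constant, and the constant vanishes because
$\inf W=0$. Averaging over unit balls, as in Lemma~\ref{lem:annulus}, gives
$W\asymp k*(-\Delta W)\asymp U$. So the charges define a network and $f\asymp U^2$.
In (b), Lemma~\ref{lem:prior} gives minimaxity and $f\asymp U^2$. By
Theorem~\ref{thm:brown}(a) it remains to show that $U^2$ is parabolic if and only if
the network is recurrent.

Let $\eta=-\Delta k$, which is positive, radial and integrable, and satisfies
$k=G*\eta$. Put $\nu=-\Delta U=\sum_yc_y\eta(\cdot-y)$, so that $U=G*\nu$. For
$j\in C_c^\infty$, integration by parts gives
\begin{equation}\label{eq:ground}
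\cE(j)=\int\abs{\nabla j}^2U^2\dd x=\int\abs{\nabla(Uj)}^2\dd x-\int j^2U\nu\dd x .
\end{equation}

\emph{Step 2: parabolic implies recurrent.} Let $j\in C_c^\infty$ and $v=G*(j\nu)$.
Then $\int\nabla v\cdot\nabla(Uj)=\int j^2U\nu$ and
$\int\abs{\nabla v}^2=\int vj\nu$. Expanding $\int\abs{\nabla(Uj-v)}^2\ge0$ and using
\eqref{eq:ground}, we obtain
\[
\cE(j)\ge\int j^2U\nu\dd x-\int vj\nu\dd x
=\frac12\iint G(x-x')(j(x)-j(x'))^2\nu(x)\nu(x')\dd x\dd x' .
\]
Now $\nu\gtrsim\sum_yc_y1_{B(y,1)}$, and $G(x-x')\gtrsim k(y-z)$ for $x\in B(y,1)$
and $x'\in B(z,1)$. Let $\chi(y)$ be the mean of $j$ over $B(y,1)$. Then $\chi$ is
finitely supported, and Jensen's inequality gives $D(\chi)\lesssim\cE(j)$. If $U^2$
is parabolic, we may take $j\ge1$ on $B(o,1)$ with arbitrarily small energy. Then
$\chi(o)\ge1$, and the functions $\chi/\chi(o)$ show that the network is recurrent.

\emph{Step 3: recurrent implies parabolic.} Let $\chi$ be finitely supported with
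$\chi(o)=1$. Truncation does not increase $D$, so assume $0\le\chi\le1$. Put
\[
v(x)=\sum_yc_y\chi(y)k(x-y),\qquad j=v/U\in[0,1].
\]
On $B(o,1)$ we have $j\ge c_ok(\cdot-o)/U\ge\varepsilon$, where $\varepsilon>0$ does
not depend on $\chi$. Let $H=\eta*k$. Since $k$ is superharmonic and $\eta$ is
radial, $H\le\norm\eta_1k$. In particular
\[
\int j^2U\nu\dd x\le\int v\nu\dd x=\sum_{y,z}c_y\chi(y)c_zH(y-z)<\infty .
\]
Let $\zeta_n(x)=\zeta(x/n)$, where $\zeta\in C_c^\infty$ has values in $[0,1]$ and
equals $1$ on $B_1$. As $v=O(\abs x^{2-m})$ and $\nabla v=O(\abs x^{1-m})$, we have
$\int\abs{\nabla(\zeta_nv)}^2\to\int\abs{\nabla v}^2=\int v(-\Delta v)$. So by
\eqref{eq:ground},
\begin{align*}
\lim_{n\to\infty}\cE(\zeta_nj)
&=\sum_yc_y\int\eta(x-y)U(x)\bigl[\chi(y)j(x)-j(x)^2\bigr]\dd x\\
&\le\sum_yc_y\int\eta(x-y)U(x)\bigl[\chi(y)^2-\chi(y)j(x)\bigr]\dd x\\
&=\sum_{y,z}c_yc_zH(y-z)\bigl[\chi(y)^2-\chi(y)\chi(z)\bigr]
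\ \le\ \tfrac12\norm\eta_1D(\chi).
\end{align*}
The first inequality is $(\chi(y)-j(x))^2\ge0$, and the second follows on
symmetrizing in $y$ and $z$. For large $n$ the function $\zeta_nj/\varepsilon$ belongs
to $C_c^\infty$ and is at least $1$ on $B(o,1)$. If the network is recurrent,
$D(\chi)$ can be made arbitrarily small, and so $U^2$ is parabolic.
\end{proof}

\section{Discussion}\label{sec:discussion}

The circle priors of \cite{roshka2026} enter the undecided zone through valleys,
thin sets on which the marginal is unusually small. Condition \eqref{eq:M} excludes
valleys, by \eqref{eq:means}. What it still allows are ridges, on which the
marginal is unusually large. Lemma~\ref{lem:slice} shows that a ridge can change
the verdict only when $\kappa\le\kappa_m$, and the wire shows that it then does.
Theorem~\ref{thm:C} offers a second reading of the number five. Equal charges at
the integer points of a line are joined by conductances $\abs{y-z}^{2-m}$. The
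truncated second moment $\sum_{n\le R}n^{4-m}$ of these conductances is dominated
by the longest jumps exactly when $m\le4$. From $m=5$ on the short jumps count, and
it matters whether the wire is broken.

Some questions are left open. For $m\ge5$, Theorem~\ref{thm:C} is an exact
reduction to a discrete recurrence problem and not a closed-form test;
Theorem~\ref{thm:B} shows only that the orders of magnitude of the spherical means
cannot supply one. Our proofs of inadmissibility go through Brown's theorem and do
not exhibit a better estimator, so it would be useful to have an explicit one when
$I(F)<\infty$. Finally, the variance is known throughout. We do not know whether
the mean shrinkage decides admissibility in low dimensions when it has to be
estimated.

\begin{thebibliography}{99}

\bibitem{armitagegardiner2001} D.~H. Armitage and S.~J. Gardiner,
\emph{Classical Potential Theory}, Springer, London, 2001.

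\bibitem{bhagwat2026} P.~Bhagwat, W.~E. Strawderman and E.~I. George,
\emph{Proper Bayes minimax multiple shrinkage estimation}, arXiv:2607.23717, 2026.

\bibitem{bgt1987} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels,
\emph{Regular Variation}, Cambridge University Press, 1987.

\bibitem{brascamplieb1976} H.~J. Brascamp and E.~H. Lieb, \emph{On extensions of
the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for
log concave functions, and with an application to the diffusion equation},
J. Funct. Anal. \textbf{22} (1976), 366--389.

\bibitem{brown1971} L.~D. Brown, \emph{Admissible estimators, recurrent
diffusions, and insoluble boundary value problems}, Ann. Math. Statist.
\textbf{42} (1971), 855--903.

\bibitem{brownhwang1982} L.~D. Brown and J.~T. Hwang, \emph{A unified
admissibility proof}, Statistical Decision Theory and Related Topics III, vol.~1,
Academic Press, 1982, pp.~205--230.

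\bibitem{fsw1998} D.~Fourdrinier, W.~E. Strawderman and M.~T. Wells, \emph{On the
construction of Bayes minimax estimators}, Ann. Statist. \textbf{26} (1998),
660--671.

\bibitem{gardiner1988} S.~J. Gardiner, \emph{Growth properties of $p$th means of
potentials in the unit ball}, Proc. Amer. Math. Soc. \textbf{103} (1988), 861--869.

\bibitem{george1986} E.~I. George, \emph{Minimax multiple shrinkage estimation},
Ann. Statist. \textbf{14} (1986), 188--205.

\bibitem{gilbargtrudinger} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial
Differential Equations of Second Order}, 2nd ed., Springer, Berlin, 1983.

\bibitem{hodges1951} J.~L. Hodges, Jr. and E.~L. Lehmann, \emph{Some applications
of the Cram\'er--Rao inequality}, Proc. Second Berkeley Symp. Math. Statist.
Probab., 1951, pp.~13--22.

\bibitem{lyonsperes2016} R.~Lyons and Y.~Peres, \emph{Probability on Trees and
Networks}, Cambridge University Press, 2016.

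\bibitem{maruyama2021} Y.~Maruyama and W.~E. Strawderman, \emph{A review of Brown
1971 (in)admissibility results under scale mixtures of Gaussian priors},
arXiv:2110.01945, 2021.

\bibitem{matsuda2015} T.~Matsuda and F.~Komaki, \emph{Singular value shrinkage
priors for Bayesian prediction}, Biometrika \textbf{102} (2015), 843--854.

\bibitem{roshka2026} O.~Roshka, \emph{Beyond Brown's radial tests: admissibility,
parabolicity, and a doubling--Poincar\'e prior that neither test decides},
arXiv:2610.34309, 2026.

\bibitem{stein1956} C.~Stein, \emph{Inadmissibility of the usual estimator for the
mean of a multivariate normal distribution}, Proc. Third Berkeley Symp. Math.
Statist. Probab., vol.~1, 1956, pp.~197--206.

\bibitem{stein1981} C.~Stein, \emph{Estimation of the mean of a multivariate
normal distribution}, Ann. Statist. \textbf{9} (1981), 1135--1151.

\bibitem{strawderman1971} W.~E. Strawderman, \emph{Proper Bayes minimax estimators
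of the multivariate normal mean}, Ann. Math. Statist. \textbf{42} (1971), 385--388.

\end{thebibliography}

\end{document}
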